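# The Accuracy of Block-$k$ Optimal Solutions for Sparse PCA on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition algorithm of Yuan, Shen and Zheng seeks a block-$k$ optimal solution, that is, a sparse vector which no change of $k$ coordinates can improve. We determine what this condition certifies for sparse PCA with $m$ Gaussian samples, dimension $n$ and sparsity $s=o(n)$. On pure noise, the values of the block-$k$ optimal solutions asymptotically fill an explicit interval. When $m\gg s\log(n/s)$, the worst one attains the fraction $(2-\lfloor k/2\rfloor/s)^{-1/2}$ of the optimal excess variance. In the spiked model, with sparsity up to about $\sqrt n$, we find the sharp sample size at which block-$k$ optimal solutions orthogonal to the signal disappear. For a flat spike of strength $\beta$ and even $k=o(s)$, it is asymptotically $16s^3\log(n/s)/(\beta^2k^2)$.

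## 1. Introduction

We study the sparse principal component problem
$$\max_{x\ne0,\ \|x\|_0\le s}\ \rho(x)\triangleq\frac{x^TEx}{x^Tx},\qquad E\triangleq\Sigma-I, \tag{1}$$
where $\Sigma\in\mathbb R^{n\times n}$ is a sample covariance matrix. Up to a shift of the objective, this is the sparse generalized eigenvalue problem of [1] with $A=-\Sigma$ and $C=I$. The value $\rho(x)$ is the variance explained in excess of the noise level.

Yuan, Shen and Zheng [1, 2] attack such problems by searching exhaustively over working sets of $k$ coordinates. Their target, block-$k$ optimality, runs from the coordinate-wise optimality of [3] at $k=2$ to global optimality at $k=2s$. Their experiments include Gaussian data, and larger working sets give better values. Their theory does not say how much a given $k$ is worth. We therefore ask: *how bad can a block-$k$ optimal solution be on Gaussian data, and how large must $k$ be before every such solution finds a planted signal?*

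In the worst case, single-swap local search guarantees only a fraction $1/s$ of the optimal variance [4]. For Gaussian data, the global optimum of (1) is studied in [6, 7]. For the related problem of large average submatrices of fixed size, the work of [8] shows that a *typical* local optimum attains $1/\sqrt2$ of the optimum.

The closest results concern Boolean vectors in the spiked Wigner model. The work of [9] proves an overlap gap, which also obstructs moves of several coordinates. The work of [10] finds the threshold for single-swap dynamics up to logarithmic factors. For $s\le\sqrt n$, that threshold corresponds to about $s^3$ samples. These two papers anticipate the order of our threshold for flat spikes.

These results leave three gaps. **(i)** They give no exact accuracy as a function of $k$. **(ii)** Their thresholds have no sharp constant. **(iii)** Their landscapes are Boolean, whereas a block move in (1) may assign arbitrarily large real weights.

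**Contributions:** **(i)** We give block moves that improve every inaccurate solution (Section 4). **(ii)** We construct solutions that resist all block moves, at matching values (Section 5). **(iii)** On noise, we obtain the whole range of block-$k$ optimal values for every $2\le k\le2s$ (Theorem 1). **(iv)** We obtain the sharp sample size for a sparse spike of arbitrary shape (Theorem 2).

**Notation:** $Z_i$ is the $i$-th column of $Z$, and $Z_R$ contains the columns indexed by $R$. For a symmetric matrix, the subscript $R$ denotes a principal submatrix. We write $\lambda(R)\triangleq\lambda_{\max}(E_R)$ and $u_R\triangleq\mathbf 1_R/\sqrt{|R|}$. The coordinate vectors are $\mathbf e_i$. The letters $S,S'$ denote sets of size $s$. "W.h.p." means with probability tending to one.

## 2. Gaussian Data Models

Let $\Sigma=Z^TZ/m$, where $Z\in\mathbb R^{m\times n}$ has independent $N(0,K)$ rows. The centered covariance of $m+1$ samples has the same law.

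• **Pure Noise.** Here $K=I$, as in the 'randn' data of [1]. We set $\beta=0$ and $T=\emptyset$.

• **Spiked Covariance.** Here $K=I+\beta vv^T$, where $\beta>0$ and $v$ is a unit vector whose support $T$ has at most $s$ elements. Let $\pi_r$ be the sum of the $r$ largest numbers $v_i^2$.

All parameters may depend on $n$. We assume throughout that
$$s\to\infty,\qquad L\triangleq\log(n/s)\to\infty,\qquad \beta=O(1),\qquad \tau\triangleq 2sL/m=O(1).$$
Unless stated otherwise, the constants $c,C>0$ depend only on these bounds and on a fixed $\varepsilon\in(0,1)$.

For $t\ge0$ and $0<a\le1$, define
$$\psi(t)\triangleq t-\log(1+t),\qquad D_a(t)\triangleq\frac{\psi(t)-\psi((1-a)t)}a=\frac1a\int_{1-a}^1\frac{pt^2}{1+pt}\,dp,$$
and let $D_0(t)\triangleq t^2/(1+t)$. Note that $D_1=\psi$. For $0\le b\le1$, the integral gives
$$b^2D_a(t)\le D_a(bt)\le bD_a(t). \tag{2}$$
For bounded $t$ and $a<a'$, it also gives
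$$D_a(t)\asymp t^2,\qquad D_a(t)-D_{a'}(t)\asymp(a'-a)t^2. \tag{3}$$
Jensen's inequality and $\log(1+t)\ge2t/(2+t)$ yield
$$\frac{t^2}{2+4t/3}\le\psi(t)\le\frac{t^2}{2+t}. \tag{4}$$

Define $\mu>0$ by $\psi(\mu)=\tau$, so that $m\mu^2\asymp sL$. The following uniform estimates are proved in Appendix A.

**Lemma 1.** Fix a set $F$ with $|F|\le2s$. The following hold w.h.p.

**(i)** For every $R$ with $|R|=r\le s$, we have $\|(\Sigma-K)_{F\cup R}\|\le C\mu\sqrt{r/s+1/L}$.

**(ii)** Every $s$-sparse $x$ satisfies $x^T\Sigma x\le(1+\mu+o(\mu))\,x^TKx$.

**(iii)** For every $s$-sparse $x$, there is $i\notin\operatorname{supp}x$ with $\langle Z_i,Zx\rangle^2\ge(2-o(1))L\|Zx\|^2$.

Part (i) holds for any row covariance with $I\preceq K\preceq CI$.

## 3. The Block-$k$ Optimality Condition

**Definition 1** ([1, 2]). A feasible $x$ is *block-$k$ optimal* if $\rho(y)\le\rho(x)$ for every feasible $y$ with $\|y-x\|_0\le k$.

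We take $2\le k\le2s$ and set $j\triangleq\lfloor k/2\rfloor$ and $\alpha\triangleq j/s$. Define $\nu>0$ by $D_\alpha(\nu)=\tau$, that is,
$$\psi(\nu)-\psi((1-\alpha)\nu)=\alpha\tau. \tag{5}$$
We have $\nu\asymp\mu$, and $\nu=\mu$ at $\alpha=1$. By (2) and (3), increasing $\alpha$ by $\Delta$ increases $\nu$ by an amount of order $\Delta\mu$.

**Lemma 2.** **(i)** If $x$ is block-$k$ optimal, then $\rho(x)\ge\rho(y)$ for every $j$-sparse $y\ne0$.

**(ii)** Call $S$ *stable* if $\lambda(S')\le\lambda(S)$ whenever $|S'\setminus S|\le j$. Almost surely, the leading eigenvector of $E_S$ is block-$k$ optimal for every stable $S$.

*Proof.* **(i)** Zero at most $j$ entries of $x$ to obtain an $(s-j)$-sparse $x'$. Then $x'+by$ is $s$-sparse and differs from $x$ in at most $2j$ entries. Let $b\to\infty$.

**(ii)** Since $m\ge s$ for large $n$, the matrix $E_S$ has a density. Its leading eigenvector therefore almost surely has no zero entry. A feasible move must then delete at least as many indices as it adds, so it adds at most $j$. The new support lies in some $S'$ with $|S'\setminus S|\le j$. ∎

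## 4. Finding an Improving Block

This section analyzes two moves, in the spirit of the backward and forward greedy steps of [15]. Both leave the other coordinates fixed. We work on the event of Lemma 1 with $F=T$, on which $E_{ii}\ge-o(\mu)$ for all $i$.

**Lemma 3.** Fix $\delta>0$. The following hold uniformly.

**(i) (Removal)** If $x$ is feasible and $1\le r<s$, zeroing at most $r$ entries gives an $(s-r)$-sparse $x'\ne0$ with
$$\rho(x')\ge\rho(x)-\frac r{s-1}\big(\rho(x)+o(\mu)\big).$$

**(ii) (Insertion)** If $0<\|y\|_0<s$ and $h\ge\max\{\rho(y),\delta\mu\}$, changing one entry gives $y'$ with
$$\rho(y')\ge\rho(y)+(1-o(1))\frac{(1+\rho(y))\tau}{sh}.$$
In particular, when $\rho(y)\ge\delta\mu$ we can achieve
$$\psi(\rho(y'))\ge\psi(\rho(y))+(1-o(1))\tau/s. \tag{6}$$

**(iii)** Every block-$k$ optimal $x$ has $\rho(x)\ge c\mu$.

*Proof.* **(i)** Let $\|x\|=1$ and $S\supseteq\operatorname{supp}x$. Keep a uniformly random subset of $S$ of size $s-r$. With $d=\sum_ix_i^2E_{ii}\ge-o(\mu)$, the resulting vector satisfies
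$$\frac{\mathbb E[x'^TEx']}{\mathbb E\|x'\|^2}=d+\frac{s-r-1}{s-1}(\rho(x)-d).$$
Some nonzero outcome has a quotient at least this large.

**(ii)** Let $\|y\|=1$. Lemma 1(iii) gives $i\notin\operatorname{supp}y$ with $|(Ey)_i|\ge b$, where $b^2=(1-o(1))(1+\rho(y))\tau/s$. Take $y'=y\pm(b/h)\mathbf e_i$, with the sign of $(Ey)_i$. Since $b^2/h^2=o(1)$,
$$\rho(y')-\rho(y)\ge\frac{2b^2/h-(b^2/h^2)(h+o(\mu))}{1+b^2/h^2}=(1-o(1))\frac{b^2}h.$$
For (6), take $h=\rho(y)$ and use the convexity of $\psi$ with $\psi'(t)=t/(1+t)$.

**(iii)** Lemma 2(i) gives $\rho(x)\ge-o(\mu)$. Suppose $\rho(x)\le\delta\mu$. One removal loses at most $2\delta\mu/s$, and by optimality it gains nothing. One insertion with $h=\delta\mu$ then gains at least $(1-o(1))\tau/(s\delta\mu)$. Since $\tau\asymp\mu^2$, this contradicts optimality for a small constant $\delta$. ∎

## 5. Constructing a Stable Support

This section shows that the two moves are asymptotically best possible. We plant a false spike of strength $t$, prove that its support resists swaps, and transfer the conclusion to the original data. Transfers from planted models go back to [16], and conditioned second moments for spiked matrices appear in [17, 10]. Our planting also shrinks the correlations that would destabilize the support. This step is what permits polynomial sparsity.

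We use three conditions on the deterministic number $t$:

- **(C1)** $(1+\varepsilon)\nu\le t\le(1-\varepsilon)\mu$.
- **(C2)** If $\beta>0$, then $\psi(\beta\pi_r)+(j-r)\tau/s\le\psi(t)-\varepsilon\tau$ for $1\le r\le j$.
- **(C3)** $D_0(t)\ge(1+\varepsilon)\,2s\log n/m$.

By (2), the first two imply $\beta\pi_j\le(1-\varepsilon/2)t$. Since $D_0\le2\psi$, conditions (C1) and (C3) imply $s\le n^{(1-\varepsilon)/2}$, and hence $\log s\le L$.

### 5.1 A Planted Model

Let $\mathbb P$ be the law of $Z$. Fix $\eta\in(0,1)$ and a set $S$ disjoint from $T$. Under $\mathbb P$, we can write $Z=wu_S^T+G$, where $w=Zu_S\sim N(0,I_m)$ is independent of $G=Z(I-u_Su_S^T)$.

The law $\mathbb Q_S$ makes two changes. First, draw $w\sim N(0,(1+t)I_m)$. Second, multiply the columns of $G$ indexed by $S\cup T$ by
$$M\triangleq I-(1-\eta)\hat w\hat w^T,\qquad\hat w\triangleq w/\|w\|.$$

After the first change, the rows have covariance $K+tu_Su_S^T$. The second change has norm at most $\|G_{S\cup T}^T\hat w\|$, which is $O(\sqrt s)$ w.h.p. It thus alters the covariance blocks in Lemma 1(i) by $O(\sqrt{s/m})=O(\mu/\sqrt L)$. Hence, $\mathbb Q_S$-w.h.p.,
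$$\|(E-tu_Su_S^T-\beta vv^T)_{S\cup T\cup R}\|\le C\mu\sqrt{|R|/s+1/L}\quad\text{for all }|R|\le s. \tag{7}$$
In particular, $\lambda(S)=t+o(\mu)$.

The density of $N(0,(1+t)I_m)$ relative to $N(0,I_m)$ is
$$\ell_t(w)\triangleq(1+t)^{-m/2}\exp\Big(\frac{t\|w\|^2}{2(1+t)}\Big).$$
For $g\sim N(0,I_m)$ and $0\le a\le1$, Gaussian integration gives
$$\mathbb E_g\,\ell_t(\sqrt a\,w+\sqrt{1-a}\,g)=\ell_{at}(w). \tag{8}$$
If $\|w\|^2=m(1+b)$ with $b\ge0$, then $\ell_t(w)$ is largest at $t=b$. Consequently, for all $t,b\ge0$,
$$\ell_t(w)\le e^{m\psi(b)/2}\ \text{ if }\|w\|^2\le m(1+b),\qquad \ell_t(w)\ge e^{m\psi(t)/2}\ \text{ if }\|w\|^2\ge m(1+t). \tag{9}$$

### 5.2 Large Swaps

**Lemma 4.** Assume (C1) and (C2), and fix $\delta\in(0,1)$. There is $c_\delta>0$ such that, $\mathbb Q_S$-w.h.p., $\lambda(S')\le\lambda(S)-c_\delta\mu$ whenever $\delta s\le|S'\setminus S|\le j$.

*Proof.* Let $r=|S'\setminus S|$, $p=|S'\cap T|$ and $q=r-p$. Condition on $Z_{S\cup T}$ satisfying (7) with $R=\emptyset$. Then
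$$\lambda(S'\cap(S\cup T))\le t_0+o(\mu),\qquad t_0\triangleq\max\{(1-r/s)t,\ \beta\pi_p\}.$$
By (C1), (2) and (3),
$$\psi(t)-\psi((1-r/s)t)\ge(r/s)D_\alpha(t)\ge(1+\varepsilon)r\tau/s.$$
Together with (C2), this gives $\psi(t_0)+q\tau/s\le\psi(t)-\varepsilon\delta\tau$.

Fix a unit vector $y$ supported on $S'$, and let $a=\|y_{S\cup T}\|^2$. Conditionally, $Zy$ has the law of $\sqrt a\,w_0+\sqrt{1-a}\,g$, where $\|w_0\|^2\le m(1+t_0+o(\mu))$. Put $t'=t-3c_\delta\mu$. For small $c_\delta$, Markov's inequality for $\ell_{t'}(Zy)$, with (8) and (9), bounds the probability of $\rho(y)\ge t'$ by
$$\exp\Big(-\frac m2\big[\psi(t')-\psi(t_0+o(\mu))\big]\Big)\le\exp(-qL-\varepsilon\delta sL/2).$$

For each $q$ there are at most $4^se^{qL+s}$ sets $S'$. On the event (7) we have $\|E_{S'}\|\le C\mu$, so a fixed net of $e^{O(s)}$ unit vectors approximates $\lambda(S')$ within $c_\delta\mu$. Since $L\to\infty$, a union bound gives $\lambda(S')\le t-2c_\delta\mu$ for all these sets. ∎

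### 5.3 Small Swaps

**Lemma 5.** Assume (C1)–(C3), and let $\delta,\eta$ be sufficiently small constants. Then, $\mathbb Q_S$-w.h.p., $\lambda(S')<\lambda(S)$ whenever $1\le|S'\setminus S|\le\min\{j,\delta s\}$.

*Proof.* Let $x$ be the unit leading eigenvector of $E_S$, and let $\hat t=\lambda(S)$.

We first show that $x$ is nearly flat. Let $\Pi$ project $\mathbb R^S$ onto $u_S^\perp$. By (7), $\|\Pi E_S\Pi\|=o(\mu)$. We may therefore write $x\propto u_S+\xi$, where $\xi\perp u_S$ and
$$(\hat tI-\Pi E_S\Pi)\xi=\Pi E_Su_S=\eta\,G_S^Tw/m.$$
The right side has norm at most $C\eta\sqrt{s/m}$ w.h.p., so $\|\xi\|\le C\eta/\sqrt L$.

The law $\mathbb Q_S$ is invariant under rotations of $\mathbb R^S$ fixing $u_S$. Thus $\xi/\|\xi\|$ is uniform on the unit sphere of $u_S^\perp$, and its entries are at most $C\sqrt{\log s/s}$ in magnitude w.h.p. Since $\log s\le L$,
$$x_i^2\ge(1-C\eta)/s\qquad(i\in S). \tag{10}$$

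Next let $b=Ex$. Given $Z_S$, each $b_i$ with $i\notin S$ is centered Gaussian. Its variance is $(1+\hat t)/m$ if $i\notin T$. If $i\in T$, its variance is $K_{ii}\|MZx\|^2/m^2$, and
$$\|MZx\|\le\eta\|w\|+\|Z_S\xi\|\le C\eta\sqrt m.$$
Among $N\to\infty$ standard Gaussians, the largest square is at most $2\log N$ w.h.p. Using (C3) and $\log s\le L$, we get
$$b_i^2\le\frac{(1+o(1))t^2}{(1+\varepsilon)s}\quad(i\notin S\cup T),\qquad b_i^2\le\frac{C\eta^2t^2}s\quad(i\in T). \tag{11}$$

Now set $J=S\setminus S'$, $J_1=S'\cap T$, $J_2=S'\setminus(S\cup T)$ and $r=|J|=|J_1|+|J_2|$. Write any $y\ne0$ supported on $S'$ as $y=ax+d$ with $d\perp x$. Then $d_J=-ax_J$ and $\langle u_S,d\rangle^2=o(\|d\|^2)$. Also,
$$\beta\langle v,d\rangle^2\le\beta\pi_j\|d_{J_1}\|^2\le(1-\varepsilon/2)t\|d_{J_1}\|^2.$$
By (7), with $\kappa=C\sqrt\delta<\varepsilon/4$,
$$y^T(E-\hat tI)y\le2a\sum_{i\in J_1\cup J_2}b_id_i-(1-\kappa)t\|d\|^2+(1-\varepsilon/2)t\|d_{J_1}\|^2.$$

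This is negative if $a=0$. Otherwise, maximize over $d_{J_1}$ and $d_{J_2}$ and apply (10) and (11). The right side is then at most
$$\frac{a^2tr}s\Big[-(1-\kappa)(1-C\eta)+\frac{1+o(1)}{(1-\kappa)(1+\varepsilon)}+\frac{C\eta^2}\varepsilon\Big].$$
The bracket is negative for small $\delta$ and $\eta$. ∎

### 5.4 Removing the Planting

The next result is proved in Appendix B.

**Proposition 1.** Assume (C1). Let $\mathcal H$ be an event with $\mathbb Q_S(\mathcal H)\to1$ uniformly in $S$. Then $\mathbb P(\mathcal H)\ge e^{-o(s)}$. If $s\le n^{1/2-c}$ for some fixed $c>0$, then $\mathbb P(\mathcal H)\to1$.

## 6. Accuracy of Block-$k$ Optimal Solutions

This section states the main results, which are proved in Appendices C and D.

**Theorem 1 (Pure Noise).** Let $\beta=0$, and fix $\varepsilon\in(0,1)$. The following hold w.h.p.

**(i)** Every block-$k$ optimal $x$ satisfies $(1-\varepsilon)\nu\le\rho(x)\le(1+\varepsilon)\mu$.

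**(ii)** For every $t\in[\nu,\mu]$, some block-$k$ optimal $x$ satisfies $|\rho(x)-t|\le\varepsilon\mu$.

**Remarks.** **(i)** If $m\gg sL$, then $\psi(t)\sim t^2/2$ on the relevant range. By (5), the ratio of the worst block-$k$ optimal value to the global optimum is then
$$\frac1{\sqrt{2-\lfloor k/2\rfloor/s}}+o(1).$$
In this regime, all block sizes $2\le k=o(s)$ certify the same fraction $1/\sqrt2$, and even $k=s$ certifies only $\sqrt{2/3}$. **(ii)** For every $\tau$ we have $\nu\ge\mu/\sqrt2$, because (4) gives $D_0(\mu/\sqrt2)\le\psi(\mu)$.

**Theorem 2 (Spiked Covariance).** Let $\beta>0$, fix $\varepsilon\in(0,1)$, and assume $\alpha\le1-\varepsilon$. Define
$$m^*\triangleq\min_{1\le r\le j}\frac{2(s-j+r)L}{\psi(\beta\pi_r)}.$$

**(i)** If $m\ge(1+\varepsilon)m^*$, then w.h.p. every unit block-$k$ optimal $x$ satisfies
$$\langle x,v\rangle^2\ge\max\Big\{c,\ 1-\frac{CsL}{\beta^2m}\Big\}.$$

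**(ii)** If $m\le(1-\varepsilon)m^*$ and $s\le n^{1/(2+\mu)-\varepsilon}$, then w.h.p. some block-$k$ optimal $x$ has support disjoint from that of $v$.

**Remarks.** **(i)** For a flat spike, $\pi_r=r/s$ and the minimum is at $r=j$. When $k=o(s)$,
$$m^*=\frac{2sL}{\psi(\beta j/s)}\sim\frac{4s^3\log(n/s)}{\beta^2\lfloor k/2\rfloor^2}.$$
Near this threshold $\mu\to0$, so part (ii) covers $s\le n^{1/2-c}$ for every fixed $c>0$.

**(ii)** For a flat spike and fixed $\beta$, diagonal thresholding needs order $s^2\log n$ samples [13]. In the range of part (ii), block-$k$ optimality matches this only once $k$ is of order $\sqrt s$. Methods that enumerate $k$-subsets need only about $s^2\log n/k$ samples [11, 12]. Above $m^*$, however, every block-$k$ optimal solution has error of the minimax order [14].

**(iii)** A block-$k$ optimal solution is a fixed point of the algorithm of [1] for every working-set rule and every positive proximal parameter. The solutions in part (ii) therefore trap it.

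**(iv)** The solutions we construct come from stable supports. By Lemma 2(ii), both theorems also hold when all weights are re-optimized after $j$ swaps, in the manner of [5].

## 7. Conclusions

We have determined the accuracy that block-$k$ optimality certifies on Gaussian noise, and the sample size at which it certifies correlation with a spike. The theorems describe all block-$k$ optimal solutions and do not say which one a particular run reaches. Theorem 2(ii) remains open beyond its stated sparsity range. We have not treated the corresponding questions for sparse discriminant analysis and sparse canonical correlation analysis.

# Appendix

## A. Proof of Lemma 1

We use $\binom nr\le e^{rL+s}$ for $r\le s$.

**(i)** For $d\le m$, the singular values of an $m\times d$ standard Gaussian matrix lie in $\sqrt m\pm(\sqrt d+h)$ with probability at least $1-2e^{-h^2/2}$ [19]. Apply this to $Z_{F\cup R}K_{F\cup R}^{-1/2}$ with $h^2=2rL+4s$. The total failure probability is at most $2(s+1)e^{-s}$. The covariance error is $O(\sqrt{(rL+s)/m})$, as claimed.

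**(ii)** Fix $\zeta\in(0,1)$. For each $S$, put $B=K_S^{-1/2}\Sigma_SK_S^{-1/2}-I$. Take a $\zeta$-net of the unit sphere with at most $(3/\zeta)^s$ points. On this net, the maximum of $y^TBy$ is at least $\lambda_{\max}(B)-2\zeta\|B\|$, and $\|B\|\le C\mu$ by (i).

The chi-square Chernoff bound and (2) give
$$\mathbb P\big(y^TBy\ge(1+\zeta)\mu\big)\le e^{-m\psi((1+\zeta)\mu)/2}\le e^{-(1+\zeta)sL}.$$
A union bound shows that $\lambda_{\max}(B)\le(1+C\zeta)\mu$ for every $S$. Since $\zeta$ is arbitrary, (ii) follows.

**(iii)** We use the following theorem [20]. Consider a class of halfspaces of VC dimension at most $d$, and draw $N\ge\max\{d,8/p\}$ independent points. The probability that some member of measure at least $p$ contains no point is at most $2(2eN/d)^d2^{-pN/2}$.

Fix $S$ and condition on $Z_S$. Project the $N\ge n/2$ columns outside $S\cup T$ onto the column space of $Z_S$. The projections are independent standard Gaussian vectors in dimension $s$. For unit $u$, the halfspace $\{g:\langle g,u\rangle\ge\sqrt{2(1-\zeta)L}\}$ has measure at least $p=e^{-(1-\zeta/2)L}$ for large $n$.

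With $d=s+1$, the failure probability is at most $\exp(CsL-cse^{\zeta L/2})$. This survives the union over $S$. Take $u=Zx/\|Zx\|$. Since $\zeta$ is arbitrary, (iii) follows. ∎

## B. Proof of Proposition 1

Let $\Lambda_S=d\mathbb Q_S/d\mathbb P$. Let $\mathcal G_S$ be the event $\|E_S-tu_Su_S^T\|\le C\mu/\sqrt L$, with $C$ from (7). Let $Y$ be the average of $\Lambda_S\mathbf 1_{\mathcal G_S}$ over all $S$ disjoint from $T$. All expectations below are under $\mathbb P$.

We have $\mathbb E[Y\mathbf 1_{\mathcal H}]\to1$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal H)\ge(1-o(1))/\mathbb EY^2. \tag{12}$$

Under $\mathbb P$ and given $w=Zu_S$, the vectors $h_S=G_S^T\hat w$ and $h_T=Z_T^T\hat w$ are independent centered Gaussians. They are also independent of $(I-\hat w\hat w^T)G$. The planting multiplies them by $\eta$. Therefore
$$\Lambda_S=\ell_t(w)\,f_S(h_S)\,f_T(h_T),$$
where each $f$ is the density of $\eta h$ relative to the law of the corresponding $h$.

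Fix $S,S'$, and put $R=S\cap S'$, $r=|R|$ and $a=r/s$. Let $w'=Zu_{S'}$ and $w_R=Zu_R$, with $w_R=0$ if $r=0$. Given $Z_R$, the vectors $w,w'$ are independent with law $N(\sqrt a\,w_R,(1-a)I)$. On $\mathcal G_S\cap\mathcal G_{S'}$ we have
$$\|w'\|^2\ge m/2,\qquad\|w_R\|^2\le m(1+at+C\mu/\sqrt L). \tag{13}$$
We keep only these two restrictions and integrate $\Lambda_S\Lambda_{S'}$ in three steps.

*The factors $f_S$ and $f_{S'}$.* Given $(Z_R,Z_T,w,w')$, these factors are independent. The conditional mean of $f_S$ is the density ratio for the marginal of $h_S$ on $R$. This marginal is Gaussian of dimension at most $r$, so the ratio is at most $\eta^{-r}$. The same holds for $S'$.

*The two factors $f_T$.* Put $\gamma=\langle\hat w,\hat w'\rangle$. After whitening by $K_T$, the vectors $Z_T^T\hat w$ and $Z_T^T\hat w'$ consist of $|T|$ independent standard Gaussian pairs with correlation $\gamma$. Integrating over $Z_T$ gives
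$$\big(1-(1-\eta^2)^2\gamma^2\big)^{-|T|/2}\le e^{s\gamma^2/\eta^2}\le\exp\Big(\frac{2s\langle\hat w,w'\rangle^2}{\eta^2m}\Big). \tag{14}$$

*The vectors $w'$ and $w$.* Weight the conditional law of $w'$ by $\ell_t(w')$. By (8), the total mass is $\ell_{at}(w_R)$. Completing the square shows that the normalized law is
$$N\Big(\frac{\sqrt a(1+t)}{1+at}\,w_R,\ \frac{(1+t)(1-a)}{1+at}\,I\Big).$$
Under this law and the bound on $w_R$ in (13), $\langle\hat w,w'\rangle$ is Gaussian with squared mean $O(am)$ and variance $O(1)$. Since $s/m\to0$, the right side of (14) has mean at most $(1+o(1))e^{C_\eta r}$. Integrating $\ell_t(w)$ gives a second factor $\ell_{at}(w_R)$.

Let $\mathcal A$ be the second event in (13). We have shown that
$$\mathbb E[\Lambda_S\mathbf 1_{\mathcal G_S}\Lambda_{S'}\mathbf 1_{\mathcal G_{S'}}]\le(1+o(1))e^{C_\eta r}\,\mathbb E[\ell_{at}(w_R)^2\mathbf 1_{\mathcal A}].$$

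Fix a small $\zeta>0$. If $r\le\zeta s$, the last expectation is at most
$$(1-a^2t^2)^{-m/2}\le e^{C\zeta rL}.$$
If $r>\zeta s$, bound one factor by (9) and use $\mathbb E\ell_{at}(w_R)=1$. Since $\psi(at)\le a(1-\varepsilon)\tau$, the expectation is then at most $e^{(1-\varepsilon)rL+o(sL)}$.

Two independent uniform sets $S,S'$ have overlap $r$ with probability at most $\binom sr(2e^{-L})^r$. The terms with $r>\zeta s$ thus contribute at most $e^{-\varepsilon\zeta sL+o(sL)}=o(1)$. Summing the other terms by the binomial theorem gives
$$\mathbb EY^2\le(1+o(1))\exp\big(se^{-(1-C\zeta)L}\big).$$
For small $\zeta$, this is $e^{o(s)}$. If $s\le n^{1/2-c}$, it is $1+o(1)$ once $\zeta$ is small enough in terms of $c$. Both claims follow from (12). ∎

## C. Proof of Theorem 1

**(i)** The upper bound is Lemma 1(ii). For the lower bound, let $t=\rho(x)$, which lies in $[c\mu,2\mu]$ by Lemma 3(iii). Fix a small $\delta>0$, and set $r=\min\{j,\lfloor(1-\delta)s\rfloor\}$ and $a=r/s$.

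Removing $r$ entries leaves a value of at least $(1-a)t-o(a\mu)\ge c\delta\mu/2$. Now make $r$ insertions. The result is feasible and differs from $x$ in at most $2r\le k$ entries. Optimality and (6) give
$$\psi(t)\ge\psi((1-a)t)-o(a\mu^2)+(1-o(1))a\tau.$$
Hence $D_a(t)\ge(1-o(1))\tau$, and (3) gives $D_\alpha(t)\ge(1-C\delta)\tau$. By (2), $t\ge(1-C\delta)\nu$. Choose $\delta$ with $C\delta\le\varepsilon$.

**(ii)** It suffices to obtain accuracy $O(\varepsilon\mu)$. If no $t$ satisfies (C1), then $\mu-\nu\le2\varepsilon\mu$, and the global maximizer suffices by (i). Otherwise, a grid of $O(1/\varepsilon)$ points reduces the claim to a single $t$ satisfying (C1).

In this case $\alpha$ is bounded away from $1$. Let $j'=j+\lceil\delta s\rceil$. For small $\delta$, we have $j'\le s$, and (C1) holds for $j'$ with $\varepsilon/2$ in place of $\varepsilon$. Let $\mathcal H$ be the event that some $S$ satisfies
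$$\begin{aligned}
&\lambda(S)\ge t-\delta\mu,\\
&\lambda(S')\le t+C\sqrt\delta\,\mu&&\text{if }|S'\setminus S|<\delta s,\\
&\lambda(S')\le\lambda(S)-c_\delta\mu&&\text{if }\delta s\le|S'\setminus S|\le j'.
\end{aligned}$$
Take $\eta=1/2$. By (7), Lemma 4 and Proposition 1, $\mathbb P(\mathcal H)\ge e^{-o(s)}$.

We raise this probability by concentration, as in [18]. The standard Gaussian measure satisfies $\mathbb P(\mathcal H)\,\mathbb P(\operatorname{dist}(Z,\mathcal H)\ge d)\le e^{-d^2/4}$ in the Frobenius norm [21]. So w.h.p. $Z$ is within $\sqrt s$ of a matrix in $\mathcal H$.

The quantity $\sqrt{1+\lambda(S')}=\|Z_{S'}\|/\sqrt m$ is $m^{-1/2}$-Lipschitz in $Z$, and it is bounded by Lemma 1(ii). The three inequalities therefore hold for $Z$ itself, up to $O(\sqrt{s/m})=o(\mu)$.

Let $\hat S$ maximize $\lambda(S')$ subject to $|S'\setminus S|\le j'$. The third inequality forces $|\hat S\setminus S|<\delta s$. Every set within $j$ swaps of $\hat S$ is then within $j'$ swaps of $S$, so $\hat S$ is stable. The first two inequalities give $|\lambda(\hat S)-t|\le\varepsilon\mu$ for small $\delta$. Lemma 2(ii) completes the proof. ∎

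## D. Proof of Theorem 2

**(i)** Let $t=\rho(x)$ and $\omega=|\langle x,v\rangle|$. We first show that $t$ exceeds what noise alone can explain. By assumption, some $r\le j$ satisfies
$$\psi(\beta\pi_r)\ge(1+\varepsilon)(s-j+r)\tau/s.$$
In particular, $\beta\pi_r\ge\varepsilon\mu$. By Lemma 1(i), the restriction of $v$ to its $r$ largest entries in magnitude has value at least $\beta\pi_r-o(\mu)$.

After $j-r$ insertions, this vector is still $j$-sparse. Lemma 2(i) and (6) give
$$\psi(t)\ge(1-o(1))\big[\psi(\beta\pi_r)+(j-r)\tau/s\big]\ge(1+\varepsilon^2/2)\tau.$$
Thus $t\ge(1+c)\mu$. Lemma 1(ii) says that $1+t\le(1+\mu+o(\mu))(1+\beta\omega^2)$, so
$$\beta\omega^2\ge c\mu. \tag{15}$$

Next choose $S\supseteq\operatorname{supp}x$ and let $g=Ex-tx$. We claim that $\|g_{S\cup T}\|\le C\mu$. If $\|x\|_0<s$, optimality in each single coordinate gives $g=0$. Otherwise it gives $g_S=0$.

In the latter case, take $l\in S$ and $i\notin S$. Let $d=-x_l\mathbf e_l\pm|x_l|\mathbf e_i$, with the sign of $g_i$. Optimality and Lemma 1(i) give
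$$0\ge(x+d)^T(E-tI)(x+d)\ge2|x_l||g_i|-2x_l^2(t+o(\mu)).$$
Hence $|g_i|\le2t|x_l|$. Since $|T\setminus S|\le|S\setminus T|$ and $v$ vanishes on $S\setminus T$,
$$\|g_{T\setminus S}\|\le2t\|x_{S\setminus T}\|=2\|(Ex)_{S\setminus T}\|\le C\mu.$$
This proves the claim.

Lemma 1(i) now yields $\|\beta\langle x,v\rangle v-tx\|\le C\mu$. Projecting onto $x^\perp$, we obtain
$$\beta^2\omega^2(1-\omega^2)\le C\mu^2. \tag{16}$$
Together, (15) and (16) give $1-\omega^2\le C\omega^2$, so $\omega^2\ge c$. Substituting this into (16) gives $1-\omega^2\le C\mu^2/\beta^2\le CsL/(\beta^2m)$.

**(ii)** We check the three conditions of Section 5. Since $\alpha\le1-\varepsilon$, we have $\nu\le(1-c)\mu$. Since $m\le(1-\varepsilon)m^*$, every $r\le j$ satisfies
$$\psi(\beta\pi_r)+(j-r)\tau/s\le(1-\varepsilon^2)\tau.$$
The sparsity assumption gives $L/\log n\ge(1+\varepsilon)(1+\mu)/(2+\mu)$. By (4),
$$D_0(\mu)\ge\frac{2+\mu}{1+\mu}\,\tau\ge(1+\varepsilon)\frac{2s\log n}m.$$
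For a small constant $\varepsilon'>0$, the number $t=(1-\varepsilon')\mu$ therefore satisfies (C1)–(C3) with $\varepsilon'$ in place of $\varepsilon$.

Choose $\delta,\eta$ as in Lemma 5. By Lemmas 4 and 5, the set $S$ is stable $\mathbb Q_S$-w.h.p. This holds uniformly in $S$ by symmetry. Since $s\le n^{1/2-\varepsilon}$, Proposition 1 shows that $\mathbb P$-w.h.p. some stable set is disjoint from $T$. Its leading eigenvector is block-$k$ optimal by Lemma 2(ii). ∎
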